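# The limits of direction-by-direction estimation in robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giulini's dimension-free bounds for Principal Component Analysis (PCA) rest on estimating $\mathbb E\langle\theta,X\rangle^2$ separately in each direction $\theta$, from the projected sample. We determine how accurate this step can be. Let $v$, $V$ and $S$ bound $\mathbb E\langle\theta,X\rangle^4$, $\mathbb E\|X\|^2\langle\theta,X\rangle^2$ and $\mathbb E\|X\|^4$ for unit $\theta$, with $v\le V\le\sqrt{vS}$, and let $R=\sqrt{S/v}$. Assume $\epsilon\le1/4$, a sample size $n\gtrsim R+\log(1/\epsilon)$ and a dimension $d\gtrsim R^2$. The best uniform error at confidence $1-\epsilon$ is then of order $\sqrt{v(R+\log(1/\epsilon))/n}$, which is essentially her bound, however small $V$ is. If the norms of the observations may also be used, the best error is of order
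$$\sqrt{\frac Vn\,\frac{\log (eR)}{\log (eV/v)}}+\sqrt{\frac{v\log(1/\epsilon)}n}.$$
Both lower bounds come from an example on which projection pursuit misses the first principal component. The ratio of logarithms is a cost of the method: when $V/v\ge\log^{10}(en)$, an estimator using inner products between observations has expected error $O(\sqrt{V/n})$.

## 1. Introduction

PCA summarizes a random vector $X\in\mathbb R^d$ by the leading eigenvectors of its Gram matrix $G=\mathbb E(XX^\top)$, which is its covariance matrix when $X$ is centered. Given a heavy-tailed i.i.d. sample $X_1,\dots,X_n$, the empirical Gram matrix is unreliable. A common remedy is to estimate
$$N(\theta)=\theta^\top G\theta$$
robustly in each direction, and then to fit a matrix to these estimates.

Giulini [9] follows this route, using the PAC-Bayesian confidence intervals of [10]. Her bounds for eigenvalues, projectors and smooth spectral cut-offs all derive from the accuracy of these intervals. Her worst-case Frobenius rate $n^{-1/4}$ is not minimax, since the geometric median of [16] gives $n^{-1/2}$. We ask how far the directional estimates themselves can be improved.

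Two families of bounds are known.

- The first involves an effective rank and no logarithm of it. It includes [10], Catoni and Giulini [6], and the optimal results under bounded kurtosis of Abdalla and Zhivotovskiy [1] and Oliveira and Rico [18].
- The second involves the matrix variance $\|\mathbb E\|X\|^2XX^\top\|$, which can be much smaller, multiplied by a logarithm. This is Minsker's bound [17]. Mendelson and Zhivotovskiy [15] improve the confidence term but keep a logarithm.

The Gaussian lower bounds (see [14]) concern laws whose matrix variance is as large as the effective rank allows. They do not say whether the advantages of the two families can be combined.

We find the exact order of the best uniform error for rules that see only the projections, and for rules that also see the norms. The second rate improves on both families, and for a wide range of parameters it is still worse than what other estimators achieve. The closest comparison we know is that of Gupta, Hopkins and Price [11], who study the constant factor lost by combining one-dimensional estimates of a mean. Here the loss is unbounded. Our example uses data-dependent directions that imitate a signal, a phenomenon studied for Gaussian data by Bickel, Kur and Nadler [4].

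Section 2 defines the model and the two kinds of rules, and Section 3 gives their optimal rates. Section 4 presents the example and its consequence for projection pursuit. Section 5 describes an estimator that escapes the lower bounds. Proofs are collected in Section 6 and Appendix A.

## 2. Preliminaries

We write $\mathbb S_d$ for the unit sphere of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $G$. The letters $c,C$ denote positive universal constants whose values may change. The $\varepsilon_i$ are independent random signs.

Let $\mathcal P(v,V,S)$ be the set of laws on $\mathbb R^d$ such that, for all $\theta\in\mathbb S_d$,
$$\mathbb E\langle\theta,X\rangle^4\le v,\qquad \mathbb E\|X\|^2\langle\theta,X\rangle^2\le V,\qquad \mathbb E\|X\|^4\le S.$$
We always assume $0<v\le V\le\sqrt{vS}$. The smallest admissible constants of any nonzero $X$ satisfy these inequalities. Fix $\epsilon\in(0,1/4]$ and put
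$$R=\sqrt{S/v},\qquad D=V/v\in[1,R],\qquad \ell=\frac{\log(eR)}{\log(eD)},\qquad h=\log(1/\epsilon).$$
The number $R$ plays the part of the effective rank $\mathbf{Tr}(G)/\lambda_1$.

A *projection rule* is an estimator of the form
$$\widehat N(\theta)=\Psi\bigl(\theta;\langle\theta,X_1\rangle,\dots,\langle\theta,X_n\rangle\bigr).$$
A *norm rule* is an estimator of the form
$$\widehat N(\theta)=\Psi\bigl(\theta;\langle\theta,X_1\rangle,\dots,\langle\theta,X_n\rangle;\|X_1\|,\dots,\|X_n\|\bigr).$$
In both cases $\Psi$ is an arbitrary Borel function, which may depend on $n,d,v,V,S,\epsilon$. The *error* of the rule is
$$\sup_{\theta\in\mathbb S_d}|\widehat N(\theta)-N(\theta)|.$$

With fixed tuning parameters, the directional estimates of [1, 10, 18] are projection rules. So are the midpoints of the intervals of [10], so a lower bound on the error also bounds the width of simultaneous confidence intervals. Truncating the norms first, or tuning a rule with an estimate of $\mathbf{Tr}(G)$, gives a norm rule. So does any matrix $\sum_i w_iX_iX_i^\top$ with weights computed from the norms, such as the estimator of [17]. In that case the error is the operator norm error.

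The two rates that we shall meet are
$$B_1=\sqrt{\frac{v(R+h)}n},\qquad B_2=\sqrt{\frac{V\ell+vh}n}.$$
Since $x/\log(ex)$ is non-decreasing on $[1,\infty)$, we have $B_2\le B_1$.

To compare with [9], let $\kappa=\sup_\theta\mathbb E\langle\theta,X\rangle^4/N(\theta)^2$ be the kurtosis and let $s_4^4=\mathbb E\|X\|^4$. Giulini's bound $B(\lambda_1)$ has the order of $B_1$ with $v=\kappa\lambda_1^2$ and $S=s_4^4$, apart from threshold and discretization terms and a term $\log\log n$ added to $h$.

## 3. Estimate of the quadratic form

Let $\Delta_1$ be the infimum of the numbers $t$ for which some projection rule has error at most $t$, with probability at least $1-\epsilon$, under every law in $\mathcal P(v,V,S)$. Define $\Delta_2$ in the same way with norm rules.

**Proposition 3.1.** *For all $n$ and $d$,*
$$\Delta_1\le CB_1,\qquad \Delta_2\le CB_2.$$
*If $n\ge C(R+h)$ and $d\ge CR^2$, then*
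$$\Delta_1\ge cB_1,\qquad \Delta_2\ge cB_2.$$

The lower bounds are proved in Section 6.2 and the upper bounds in Section 6.4.

Thus no projection rule can profit from a small matrix variance. Norm rules can, but they pay the factor $\ell$. This factor equals $\log(eR)$ when $V=v$, and is bounded whenever $V/v$ is at least a fixed power of $R$. For instance, if $V/v=\sqrt R$ and $\epsilon$ is fixed, then $B_2$ is of order $\sqrt{V/n}$. The two known families of bounds lose the factors $R^{1/4}$ and $\sqrt{\log R}$ there.

The first lower bound persists under the kurtosis assumption of [9].

**Proposition 3.2.** *Let $n\ge2R$ and let $d$ be large enough in terms of $n$. For every projection rule there is a centered law in $\mathcal P(v,v,S)$, with $\kappa\le60$, under which the error is at least $c\sqrt{vR/n}$ with probability at least $2/5$.*

Section 6.3 contains the proof. On the same class, and for fixed $\epsilon$, a norm rule has error $O(\sqrt{v\log(eR)/n})$.

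The upper bounds transfer to PCA. Let $\widehat N$ be the norm rule of Section 6.4, and let $\widehat G$ minimize $\sup_\theta|\theta^\top Q\theta-\widehat N(\theta)|$ over non-negative symmetric matrices $Q$. Then $\|\widehat G-G\|$ is at most twice the error of $\widehat N$. Denote by $\widehat\lambda_i$ the eigenvalues of $\widehat G$, and by $\Pi_r,\widehat\Pi_r$ the projectors on the first $r$ eigenvectors of $G,\widehat G$. The Weyl and Davis–Kahan inequalities give the following.

**Corollary 3.1.** *Under any law in $\mathcal P(v,V,S)$, with probability at least $1-\epsilon$, for all $i$ and all $r$ such that $\lambda_r>\lambda_{r+1}$,*
$$|\widehat\lambda_i-\lambda_i|\le CB_2,\qquad \|\widehat\Pi_r-\Pi_r\|\le\frac{CB_2}{\lambda_r-\lambda_{r+1}}.$$

The lower bounds concern $\widehat N$ itself. They cannot cover every post-processing of the function $\widehat N$, since that function could encode the whole sample. The next section gives a lower bound on the final output of a classical method.

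## 4. Robust PCA by projection pursuit

In the following example, the projections of the sample on the principal axis also occur, up to order and signs, in a direction orthogonal to that axis.

**Proposition 4.1.** *Let $n\ge CR$ and $d\ge CR^2$. There are symmetric laws $\mathrm P_1,\mathrm P_2\in\mathcal P(v,V,S)$, both with $\lambda_2\le\lambda_1/2$, such that*
$$\lambda_1\ge c\sqrt{vR/n}\ \text{ under }\mathrm P_1,\qquad \lambda_1\ge c\sqrt{V\ell/n}\ \text{ under }\mathrm P_2.$$
*Let $p_1$ be a unit leading eigenvector. Under either law, the following hold together with probability at least $4/5$.*

*(a) There are a unit vector $\theta^*\perp p_1$ and a permutation $\tau$ such that*
$$|\langle\theta^*,X_{\tau(i)}\rangle|=|\langle p_1,X_i\rangle|\quad\text{for all }i.$$

*(b) For every $\theta\in\mathbb S_d$ with $\langle\theta,p_1\rangle^2\ge1/2$, there are $\theta'\in\mathbb S_d$ with $|\langle\theta',p_1\rangle|\le1/8$ and a permutation $\tau$ such that*
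$$|\langle\theta',X_{\tau(i)}\rangle|\ge\tfrac65\,|\langle\theta,X_i\rangle|\quad\text{for all }i.$$

*Under $\mathrm P_2$ these permutations also satisfy $\|X_{\tau(i)}\|=\|X_i\|$ for all $i$.*

The construction is in Section 6.1. No bound on the kurtosis is claimed for these two laws.

Projection pursuit, as proposed by Li and Chen [13], estimates $p_1$ by maximizing a robust scale of the projected sample. Call a non-negative rule a *scale index* if it has the following properties, where $y_i=\langle\theta,X_i\rangle$:

- it depends on $\theta$ only through $y$;
- it is invariant under relabelling the observations;
- it is a non-decreasing function of each $|y_i|$;
- it is homogeneous of positive degree in $y$.

Examples are trimmed means of the $y_i^2$, their quantiles, and their averages with weights given by a function of the norm.

**Corollary 4.1.** *On the event of Proposition 4.1, no scale index that is positive somewhere on $\mathbb S_d$ has a maximizer within $45^\circ$ of the principal axis. This holds for all projection rules under $\mathrm P_1$, and for all norm rules under $\mathrm P_2$.*

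Indeed, by (b), the index at $\theta'$ would be strictly larger than at such a maximizer $\theta$.

## 5. Robust PCA with inner products

The law $\mathrm P_2$ misleads norm rules because a few large observations happen to be aligned. Inner products detect this. Put $L=\sqrt{nV}$ and proceed in two steps.

1. Discard every $X_i$ with $\|X_i\|^2>L$.
2. Among the remaining observations, discard both members of every pair $i\ne j$ with $|\langle X_i,X_j\rangle|>L/\log^2(en)$.

Let $\check G$ be the sum of $X_iX_i^\top/n$ over the observations that are kept. The second step resembles the removal of high-degree vertices from sparse random graphs [8].

**Proposition 5.1.** *If $V/v\ge\log^{10}(en)$, then under every law in $\mathcal P(v,V,S)$,*
$$\mathbb E\|\check G-G\|\le C\sqrt{V/n}.$$

This is proved in Section 6.5. Together with the previous results and the Davis–Kahan inequality, it separates norm rules from general estimators.

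**Corollary 5.1.** *Let $n$ be large, $\epsilon=1/4$, $V/v=\log^{10}(en)$, $R=\sqrt n$ and $d\ge Cn$. Then*
$$\Delta_2\ge c\sqrt{\frac Vn\,\frac{\log n}{\log\log n}},\qquad\text{whereas}\qquad \sup_{\mathcal P(v,V,S)}\mathbb E\|\check G-G\|\le C\sqrt{\frac Vn}.$$
*Under $\mathrm P_2$, the expected sine of the angle between $p_1$ and the leading eigenvector of $\check G$ is at most $C\sqrt{\log\log n/\log n}$, while projection pursuit fails as in Corollary 4.1.*

We do not determine the minimax rate over all estimators for smaller values of $V/v$.

## 6. Proofs

Two lemmas are used repeatedly. The first turns a coincidence of projections into a lower bound.

**Lemma 6.1.** *Let $(X_i)$ and $(X'_i)$ be i.i.d. samples from $\mathrm P$ and $\mathrm P'$, defined on one probability space, with quadratic forms $N$ and $N'$. Let $e$ be a fixed unit vector and $\theta$ a random one. Suppose that, with probability at least $4/5$,*
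$$\langle e,X_i\rangle=\langle\theta,X'_i\rangle\ \text{ for all }i,\qquad |N(e)-N'(\theta)|\ge2t.$$
*Then every projection rule has error at least $t$, with probability at least $2/5$, under some orthogonal image of $\mathrm P$ or $\mathrm P'$. The same holds for norm rules if also $\|X_i\|=\|X'_i\|$ for all $i$ on that event.*

*Proof.* Let $O$ be an independent Haar orthogonal matrix. Let $O'=OH$, where $H$ is the reflection exchanging $\theta$ and $e$ (the identity if they are equal). Then $O'$ is also Haar distributed and independent of the samples, and $Oe=O'\theta$.

On the given event, the rule receives the same input in the direction $Oe$ from the samples $(OX_i)$ and $(O'X'_i)$. The two targets differ by at least $2t$, so one of the two errors is at least $t$. For one of the samples this has probability at least $2/5$. It remains to condition on the corresponding orthogonal matrix. ∎

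The second lemma serves for the upper bounds. It uses the graph of large inner products, a device that also appears in Tikhomirov's work [20].

**Lemma 6.2.** *Let $\|x_1\|,\dots,\|x_n\|\le1$, $\eta>0$ and $p\ge1$. Call $i\ne j$ neighbours if $|\langle x_i,x_j\rangle|>\eta$, and suppose that each index has at most $k-1$ neighbours. Put*
$$\sigma^2=\Bigl\|\sum_i\|x_i\|^2x_ix_i^\top\Bigr\|,\qquad U=\sup_{\theta\in\mathbb S_d}\sum_i\min\{\langle\theta,x_i\rangle^2,2\eta\}^2.$$
*Then*
$$\mathbb E_\varepsilon\Bigl\|\sum_i\varepsilon_ix_ix_i^\top\Bigr\|\le C\Bigl(\sigma+k+\sqrt{pU}+\Bigl(e^{-p}\sum_i\|x_i\|^4\Bigr)^{1/2}\Bigr).\tag{6.1}$$
*If the $x_i$ are i.i.d. copies of $x$ and $t=\mathbb E\|\sum_i\varepsilon_ix_ix_i^\top\|$, then*
$$\mathbb E\sigma^2\le n\bigl\|\mathbb E\|x\|^2xx^\top\bigr\|+2t,\qquad \mathbb EU\le n\sup_{\theta\in\mathbb S_d}\mathbb E\langle\theta,x\rangle^4+16\eta t.\tag{6.2}$$

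*Proof.* Fix $\theta$ in the unit ball. Put $a_i=\langle\theta,x_i\rangle^2$ and $J=\{i:a_i>2\eta\}$. Bounding the norm of $(\langle x_i,x_j\rangle)_{i,j\in J}$ by its largest absolute row sum gives
$$\sum_Ja_i\le k+\eta|J|\le k+\tfrac12\sum_Ja_i.$$
So $\sum_Ja_i\le2k$, while $\sum_{J^c}a_i^2\le U$. The quantity $w$ of Lemma A.1 is therefore at most $2k+\sqrt{pU}$, which proves (6.1).

Both bounds in (6.2) follow from symmetrization and contraction [5, Chapter 11]. For the second, note that $a\mapsto\min\{a,2\eta\}^2$ is $4\eta$-Lipschitz on $[0,\infty)$. ∎

### 6.1. Proof of Proposition 4.1

*The laws.* Put $D_*=R$ for $\mathrm P_1$ and $D_*=D$ for $\mathrm P_2$. Define
$$A=10^5,\qquad M=AD_*,\qquad k=1+\Bigl\lfloor\frac{\log R}{3\log(eM)}\Bigr\rfloor,\qquad \mu=\frac kM,\qquad \beta=\sqrt{\frac2M}.$$
Then
$$k\ge c\,\frac{\log(eR)}{\log(eD_*)},\qquad (eM)^{3(k-1)}\le R,\qquad kM(eM)^{k-1}\le AR.\tag{6.3}$$
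The last inequality is clear for $k=1$. For $k\ge2$ it holds because $k$ and $M$ are both at most $(eM)^{k-1}$.

Let $m=\lceil600AR/\mu\rceil$ and $m'=\lceil(kM)^2\rceil$. Put $\Lambda=m\mu$, so that $600AR\le\Lambda\le601AR$. Since $d\ge CR^2$, we may choose orthonormal vectors
$$e_0,e_1,\dots,e_m,\ f_1,\dots,f_{m'},\ o.$$
Put $\gamma=0$ for $\mathrm P_1$ and $\gamma=\sqrt{1-\beta^2}$ for $\mathrm P_2$. With independent uniform signs, let $X$ be:

- a *signal point* $\pm\beta e_0\pm\gamma f_l$, with $l$ uniform in $\{1,\dots,m'\}$, with probability $kD_*/n$;
- the point $\pm e_j$ of *cell* $j$, with probability $\mu/n$ for each $1\le j\le m$;
- zero otherwise.

The first two cases have total probability at most $602AR/n\le1/2$. Under $\mathrm P_2$, all nonzero points have norm one.

The Gram matrix is diagonal. Its entry for $e_0$ is $2k/(An)$. Since $kD_*/m'\le\mu$, all other entries are at most $\mu/n\le k/(An)$. Hence $p_1=e_0$ and $\lambda_2\le\lambda_1/2$. Moreover, for unit $\theta$,
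$$n\mathbb E\langle\theta,X\rangle^4\le8kD_*\beta^4+9\mu\le k/D_*,\qquad n\mathbb E\|X\|^4\le602AR.$$
The quantity $n\mathbb E\|X\|^2\langle\theta,X\rangle^2$ is at most $\max\{kD_*\beta^4,\mu\}$ under $\mathrm P_1$, and at most $n\lambda_1$ under $\mathrm P_2$. In both cases it is at most $kD/D_*$.

Multiplying $X$ by $(nvD_*/(602Ak))^{1/4}$ therefore gives a law in $\mathcal P(v,V,S)$ with $\lambda_1\ge c\sqrt{vD_*k/n}$. By (6.3), this is the required bound. Properties (a) and (b) are scale invariant, so we prove them before rescaling.

*The good event.* For $1\le j\le k$, let $C_j$ be the number of cells containing exactly $j$ observations. Using $\binom nj\ge(n/j)^j$, $\mu/j\ge1/M$ and $ke^{2\mu}\le e^k$, and then (6.3), we get
$$\mathbb EC_j\ge m(\mu/j)^je^{-2\mu}\ge\frac{\Lambda}{e(eM)^{k-1}}\ge200kM.$$
Resampling one observation changes $C_j$ by at most 2, and only if the old or the new value lies in a cell. The Efron–Stein inequality gives $\operatorname{Var}C_j\le4\Lambda$. By Chebyshev's inequality,
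$$\mathbb P\bigl(\exists j\le k:\ C_j<100kM\bigr)\le\frac{16e^2k(eM)^{2(k-1)}}{\Lambda}\le\frac{16e^2R}\Lambda<0.01.$$

The number $K$ of signal points is at most $10kD_*$ with probability at least $0.9$. Two signal points share a label $l$ with probability at most $(kD_*)^2/m'<0.01$. So, with probability at least $4/5$:

- $C_j\ge100kM$ for all $1\le j\le k$;
- $K\le10kD_*$, whence $\lceil K/k\rceil\le11D_*$;
- the labels $l_i$ of the signal points are distinct.

We work on this event.

*Property (a).* Choose at most $11D_*$ cells containing exactly $K$ observations in total: $\lfloor K/k\rfloor$ cells of size $k$, and one smaller cell if needed. Let $\theta^*$ have coordinate $\beta$ on these cells. Since $11D_*\beta^2<1$, we can complete it to a unit vector with a multiple of $o$. Let $\tau$ exchange the signal points with the points of these cells. Both sides of (a) equal $\beta$ if $i$ is a signal index, and vanish otherwise.

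*Property (b).* Put $c_j=|\langle\theta,e_j\rangle|$ for $j\ge1$, and $z_i=|\langle\theta,f_{l_i}\rangle|$ for each signal index $i$. Then
$$\sum_jc_j^2+\sum_iz_i^2\le\tfrac12,\qquad |\langle\theta,X_i\rangle|\le\beta+z_i\ \text{ for signal indices }i.$$
At most $50M$ cells have $c_j>\beta/10$. Hence at least $50kM\ge K$ cells of size $k$ have $c_j\le\beta/10$. Call these cells *free*. We assign the signal indices to distinct free cells as follows.

- Each index with $z_i>10\beta$ gets a cell of its own, with level $1.1z_i$.
- The other indices are split into at most $11D_*$ groups of size at most $k$. Each group gets a cell, with level $11\beta$.

In both cases the level is at least $\beta+z_i$. Let $\tau$ exchange each signal index with a point of its cell, using distinct points. Let $u$ have coordinate $1/10$ on $e_0$, the assigned level on each used cell, $c_j$ on every other cell, and zero elsewhere.

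We claim that $|\langle u,X_{\tau(i)}\rangle|\ge|\langle\theta,X_i\rangle|$ for all $i$. For signal indices this follows from the choice of levels. For their partners, the left side is $\beta/10\ge c_j$. For the other points it holds because no cell coordinate has decreased in absolute value.

Finally,
$$\|u\|^2\le0.01+\tfrac{1.21}2+11D_*(11\beta)^2<0.65<(5/6)^2.$$
Take for $\theta'$ the vector $\frac65u$, completed to a unit vector with a multiple of $o$. Its coordinate on $e_0$ is $0.12<1/8$.

In both (a) and (b), $\tau$ moves only nonzero points. It therefore preserves norms under $\mathrm P_2$. ∎

### 6.2. Proof of Proposition 3.1: lower bounds

Let $\mathbf X$ be a sample from $\mathrm P_1$ or $\mathrm P_2$. On the event of Proposition 4.1, property (a) gives a signed permutation $g$ of the observations such that the projections of $g\mathbf X$ on $\theta^*$ equal those of $\mathbf X$ on $p_1$. Off this event, let $g$ be the identity.

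Let $\pi$ be an independent uniform signed permutation. Then $\pi g$ is also uniform and independent of $\mathbf X$. As the law is symmetric, both $\pi\mathbf X$ and $\pi g\mathbf X$ are i.i.d. samples from it. Since $N(p_1)-N(\theta^*)\ge\lambda_1/2$, Lemma 6.1 applies with $t=\lambda_1/4$. The class is orthogonally invariant and $\epsilon<2/5$, so
$$\Delta_1\ge c\sqrt{vR/n},\qquad \Delta_2\ge c\sqrt{V\ell/n}.$$

The confidence term comes from the usual two-point argument. Put $q=h/(4n)$. Compare $X=0$ with the law under which $X=\pm(v/q)^{1/4}e_0$ with probability $q$, and $X=0$ otherwise. Both laws belong to the class, and their values of $N(e_0)$ differ by $\sqrt{vq}$. Under the second law, the whole sample vanishes with probability $(1-q)^n\ge\sqrt\epsilon>\epsilon$. Hence $\Delta_1,\Delta_2\ge\sqrt{vq}/2$. Taking the larger of the two bounds finishes the proof. ∎

### 6.3. Proof of Proposition 3.2

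Fix a unit vector $e$. Let $\xi$ be uniform on the unit sphere of $e^\perp$, and let $\varepsilon$ be an independent sign. Couple $X$ and $X'$ as in the table, both being zero with the remaining probability.

| Type | Probability | $X$ | $X'$ |
|---|---|---|---|
| I | $1/4$ | $\varepsilon e$ | $2\varepsilon e$ |
| II | $1/4$ | $0$ | $\sqrt R\,\xi$ |
| III | $R/n$ | $\frac1{10}(n/R)^{1/4}\varepsilon e$ | $(nR)^{1/4}\xi$ |

The vector $X$ is one-dimensional, with fourth moment at most 1 and kurtosis at most 5. For large $d$,
$$\mathbb E\|X'\|^4\le6R^2,\qquad \mathbb E\|X'\|^2\langle\theta,X'\rangle^2\le4\quad(\theta\in\mathbb S_d).$$
The components of $X'$ along $e$ and in $e^\perp$ are never nonzero together. Their kurtoses are at most $4$ and $3(5R^2/4)/(R/4)^2=60$. So $X'$ has kurtosis at most 60.

For large $d$, with probability at least $4/5$, there are at most $10R$ points of type III and the matrix $(\langle\xi_i,\xi_j\rangle)_{i,j\le n}$ has all its eigenvalues above $1/2$. On this event, consider the equations
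$$\langle\zeta,\xi_i\rangle=\frac{\varepsilon_i}{10\sqrt R}\ \text{ for type III},\qquad \langle\zeta,\xi_i\rangle=0\ \text{ otherwise}.$$
They have a solution in the span of the $\xi_i$ with $\|\zeta\|^2\le1/5$. Add to it a vector orthogonal to $e$ and to all the $\xi_i$, so that $\|\zeta\|^2=3/4$.

The unit vector $\theta=e/2+\zeta$ then satisfies $\langle\theta,X'_i\rangle=\langle e,X_i\rangle$ for all $i$. On the other hand,
$$N(e)=\tfrac14+\tfrac1{100}\sqrt{R/n},\qquad N'(\theta)\le\tfrac14+\frac{2R}{d-1}.$$
Multiply both vectors by $(v/6)^{1/4}$, which puts their laws in $\mathcal P(v,v,S)$, and apply Lemma 6.1. ∎

### 6.4. Proof of Proposition 3.1: upper bounds

Put $L=\sqrt{nV/\ell}$ and $x_i=L^{-1/2}X_i\mathbf 1\{\|X_i\|^2\le L\}$. The main step is to show that
$$t:=\mathbb E\Bigl\|\sum_i\varepsilon_ix_ix_i^\top\Bigr\|\le C\ell.\tag{6.4}$$
For unit $\theta$, the assumptions give
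$$n\mathbb E\langle\theta,x_1\rangle^4\le\ell/D,\qquad n\mathbb E\|x_1\|^2\langle\theta,x_1\rangle^2\le\ell,\qquad n\mathbb E\|x_1\|^4\le\ell R^2.$$
We apply Lemma 6.2 conditionally on the sample, with
$$\eta=D^{-1/8},\qquad p=2\log(eR)=2\ell\log(eD),$$
and with $k-1$ equal to the largest number of neighbours.

Given $x_i$, the number of neighbours of $i$ is binomial with mean at most $\|x_i\|^4\ell D^{-1/2}$. Also $\ell R^2\le(eR)^3=(eD)^{3\ell}$. Thus, for integers $j\ge e^2\ell$,
$$\mathbb P(k>j)\le n\mathbb E\|x_1\|^4\,\frac{(\ell D^{-1/2})^j}{j!}\le\ell R^2(eD)^{-j/2}\le(eD)^{3\ell-j/2}.$$
It follows that $\mathbb Ek\le C\ell$. By (6.2),
$$\mathbb E\sigma^2\le\ell+2t,\qquad p\,\mathbb EU\le2\ell\log(eD)\bigl(\ell/D+16D^{-1/8}t\bigr)\le C(\ell^2+\ell t).$$
Finally, $e^{-p}n\mathbb E\|x_1\|^4\le\ell$. Since $\ell\ge1$, taking expectations in (6.1) gives $t\le C(\ell+\sqrt{\ell t})$, which proves (6.4).

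We now use Talagrand's inequality [5, Chapter 12] in the following form. Let $F$ be the supremum of the absolute differences between empirical and true means, over a separable class of functions with values in $[0,b]$ and variances at most $v$. Then, with probability at least $1-e^{-h}$,
$$F\le C\bigl(\mathbb EF+\sqrt{vh/n}+bh/n\bigr).\tag{6.5}$$

*The norm rule.* Take $b=\sqrt{nv/h}$ and
$$\widehat N(\theta)=\frac1n\sum_i\min\{\langle\theta,X_i\rangle^2,b\}\,\mathbf 1\{\|X_i\|^2\le L\}.$$
Its bias is at most $V/L+v/b\le2B_2$. Symmetrization, contraction and (6.4) give $\mathbb EF\le4Lt/n\le C\sqrt{V\ell/n}$. Then (6.5) yields $\Delta_2\le CB_2$.

*The projection rule.* Take $b=\sqrt{nv/(R+h)}$ and
$$\widehat N(\theta)=\frac1n\sum_i\min\{\langle\theta,X_i\rangle^2,b\}.$$
Its bias is at most $v/b=B_1$. For the analysis, enlarge $V$ to $vR$, so that $\ell=1$ and $L=\sqrt{nvR}$. As above, the terms with $\|X_i\|^2\le L$ contribute at most $C\sqrt{vR/n}$ to $\mathbb EF$. The other terms contribute at most
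$$2b\,\mathbb P(\|X\|^2>L)\le2bS/L^2=2bR/n\le2B_1.$$
Again (6.5) concludes. ∎

### 6.5. Proof of Proposition 5.1

Put $p=\log(en)$, $\eta=p^{-2}$ and $x_i=L^{-1/2}X_i\mathbf 1\{\|X_i\|^2\le L\}$, where now $L=\sqrt{nV}$. Let $\nu$ be $n$ times the law of $x_1$. Write $x\sim y$ if $|\langle x,y\rangle|>\eta$. Since $D\ge p^{10}$,
$$\Bigl\|\int\|x\|^2xx^\top d\nu\Bigr\|\le1,\qquad \int\langle x,y\rangle^4d\nu(x)\le\frac{\|y\|^4}D,\qquad \nu\{x:x\sim y\}\le\frac{\|y\|^4}{p^2}.\tag{6.6}$$

Let $\omega_i$ be the indicator that $i$ has no neighbour, so that $\check G=(L/n)\sum_i\omega_ix_ix_i^\top$. By (6.6), $\|\sum_i\mathbb E(1-\omega_i)x_ix_i^\top\|\le1$. Hence
$$\|\mathbb E\check G-G\|\le V/L+L/n=2\sqrt{V/n}.$$

*Symmetrization.* Let $(x'_i)$ be an independent copy of the sample. Let $\omega_i^*$ be the indicator that $x_i$ has no neighbour among the other $2n-1$ points. Put $J=\{i:\omega_i=1,\ \omega_i^*=0\}$ and
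$$t=\mathbb E\Bigl\|\sum_i\varepsilon_i\omega_i^*x_ix_i^\top\Bigr\|,\qquad t'=\mathbb E\Bigl\|\sum_{i\in J}x_ix_i^\top\Bigr\|.$$
Having no neighbour in the pooled sample is unaffected by exchanges $x_i\leftrightarrow x_i'$. So for any measurable $\phi$ with values in $[0,1]$, the matrix $Q_\phi=\sum_i\phi(x_i)\omega_ix_ix_i^\top$ and its independent copy $Q'_\phi$ satisfy
$$\mathbb E\|Q_\phi-\mathbb EQ_\phi\|\le\mathbb E\|Q_\phi-Q'_\phi\|\le2t'+2t.\tag{6.7}$$
Here we replaced $\omega$ by $\omega^*$ in both copies, inserted random signs, and removed $\phi$ by contraction. Taking $\phi=1$, we see that it suffices to prove $t+t'\le C$.

*The term $t$.* Apply (6.1) to the vectors $\omega_i^*x_i$, with $k=1$. Inequality (6.7) with $\phi(x)=\|x\|^2$ gives $\mathbb E\sigma^2\le1+2t+2t'$.

The quantity $U$ is at most its value for the full sample. Let $t_0=\mathbb E\|\sum_i\varepsilon_ix_ix_i^\top\|$. By (A.1) and (6.2), $t_0\le C\sqrt{p(1+2t_0)}$, so $t_0\le Cp$. Therefore
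$$p\,\mathbb EU\le p/D+16p\eta t_0\le C.$$
Also $e^{-p}n\le1$. We obtain $t\le C\sqrt{1+t+t'}$, and it remains to prove $t'\le C$.

*The neighbours of the second sample.* Let $\Omega=\{x:x\sim x'_j\text{ for some }j\}$ and $g=\|\int_\Omega xx^\top d\nu\|$. Given $x'_j$, let $a_j=\nu\{x:x\sim x'_j\}\le p^{-2}$. Draw $\xi_j$ from the normalized restriction of $\nu$ to this set, with $\xi_j=0$ if $a_j=0$.

By Jensen's inequality, $\mathbb Eg\le\mathbb E\|\sum_ja_j\xi_j\xi_j^\top\|$. By Fubini's theorem and (6.6), the mean of this sum has norm at most $p^{-2}$. Inequality (A.2) now gives
$$\mathbb Eg\le C/p.\tag{6.8}$$

*The term $t'$.* Condition on the second sample. Define
$$\chi(x,y)=\langle x,y\rangle\,\mathbf 1\{x\not\sim y\}\,\mathbf 1_\Omega(x)\mathbf 1_\Omega(y),\qquad W=\bigl(\chi(x_i,x_j)\mathbf 1\{i\ne j\}\bigr)_{i,j\le n}.$$
The matrix $(\langle x_i,x_j\rangle)_{i,j\in J}$ is the sum of a principal submatrix of $W$ and a diagonal matrix of norm at most one. Hence $t'\le1+\mathbb E\|W\|$.

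For $\|y\|\le1$, the function $\chi_y=\chi(\cdot,y)$ satisfies $\|\chi_y\|^2_{L^2(\nu)}\le g$. The integral operator with kernel $\chi$ on $L^2(\nu)$ has norm at most $g+1$. Indeed, without the indicator of $x\not\sim y$ its norm would be $g$, and the Schur test bounds the removed part by $1/(D\eta^3)\le1$. By (A.2) in $L^2(\nu)$,
$$\mathbb E\Bigl\|\sum_j\chi_{x_j}\otimes\chi_{x_j}\Bigr\|\le2(g+1)^2+Cpg.\tag{6.9}$$

Since $W$ has zero diagonal, it equals four times the average of its blocks $W_{I,I^c}$ over all subsets $I$. Fix $I$. Given $(x_j)_{j\notin I}$, the rows of this block are independent. The sum of their second moment matrices is dominated by $(\langle\chi_{x_j},\chi_{x_l}\rangle)_{j,l\notin I}$, whose expected norm is bounded by (6.9).

Given $x_i$, the squared norm of row $i$ is a sum of independent variables in $[0,\eta^2]$ with total mean at most $g$. By Bernstein's inequality and a union bound, the largest squared row norm has mean at most $C(g+p\eta^2)$. A second use of (A.2) gives
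$$\mathbb E\|W_{I,I^c}\|^2\le C\bigl((g+1)^2+pg+p^2\eta^2\bigr).$$
Thus, conditionally on the second sample, $\mathbb E\|W\|\le C(1+g+\sqrt{pg})$. By (6.8), $t'\le C$. ∎

## Appendix A. Rademacher sums of rank-one matrices

For $a\in\mathbb R^n$ and $p\ge1$, let
$$|a|_{(p)}=\inf\bigl\{\|a'\|_1+\sqrt p\,\|a''\|_2:\ a=a'+a''\bigr\}.$$
This norm is non-decreasing in each $|a_i|$. Dilworth and Montgomery-Smith [7] proved that $Y=\sum_i\varepsilon_iy_i$, with $y_i\in\mathbb R^d$, satisfies
$$(\mathbb E\|Y\|^q)^{1/q}\le C\Bigl(\mathbb E\|Y\|+\sup_{\|f\|\le1}\bigl|(\langle f,y_i\rangle)_i\bigr|_{(q)}\Bigr),\qquad q\ge1.$$

Bounds of the type below have been studied for matrices with independent entries [3, 12]. The Gaussian analogue fails for general matrix coefficients [2], so the restriction on the rank matters.

**Lemma A.1.** *Let $x_1,\dots,x_n\in\mathbb R^d$, $p\ge1$ and $Z=\sum_i\varepsilon_ix_ix_i^\top$. Put*
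$$\sigma^2=\Bigl\|\sum_i\|x_i\|^2x_ix_i^\top\Bigr\|,\qquad w=\sup_{\|\theta\|\le1}\bigl|(\langle\theta,x_i\rangle^2)_i\bigr|_{(p)},\qquad \rho^2=e^{-p}\sum_i\|x_i\|^4.$$
*Then $\mathbb E\|Z\|\le C(\sigma+w+\rho)$.*

*Proof.* Put $t=\mathbb E\|Z\|$. Suppose that $t>0$ and $t\ge C_0(\sigma+w+\rho)$, with $C_0$ large, and set $s=\sigma/t$. We shall construct a new family of vectors for which $\sigma^2$ is at least halved, $w$ and $\rho$ do not increase, and the expected norm is at least $(1-C_1\sqrt s)t$.

*Step 1: a fixed vector.* For a unit vector $u$ we have $\mathbb E\|Zu\|\le\sigma$ and
$$2|\langle u,x_i\rangle\langle f,x_i\rangle|\le\langle u,x_i\rangle^2+\langle f,x_i\rangle^2.$$
The inequality of [7] bounds the $L^{2p}$ norm of $\|Zu\|$ by $C(\sigma+w)$, and its $L^8$ norm by $C\sigma$. Hence
$$\mathbb P(\|Zu\|>t/16)\le\min\{e^{-2p},Cs^8\}\le Ce^{-p}s^4.$$
The Efron–Stein inequality also gives
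$$\operatorname{Var}\|Z\|\le4\sup_{\theta\in\mathbb S_d}\sum_i\langle\theta,x_i\rangle^4\le4\sigma^2.$$

*Step 2: locating the top eigenvector.* Let $I$ contain each index independently with probability $s$, independently of the signs. Put $Z_I=\sum_{i\in I}\varepsilon_ix_ix_i^\top$ and $Y=Z_I-sZ$. For any unit vector $u$ depending only on the signs,
$$\mathbb E(\|Yu\|^2\mid\varepsilon)\le s\sigma^2.$$

Let $\theta$ be a unit vector, chosen as a function of the signs, with $Z\theta=\lambda\theta$ and $|\lambda|=\|Z\|$. Let $\Pi$ be the spectral projector of $Z_I$ for the eigenvalues of modulus larger than $st/4$. Since $(Z_I-s\lambda)\theta=Y\theta$, we have $\|\theta-\Pi\theta\|\le4\|Y\theta\|/(st)$ whenever $\|Z\|\ge t/2$. The opposite event has probability at most $16s^2$. Therefore
$$\mathbb E\|\theta-\Pi\theta\|^2\le32s.$$

*Step 3: halving the variance.* Call $i$ *bad* if $\|\Pi x_i\|>\|x_i\|/2$. In that case $u_i=x_i/\|x_i\|$ satisfies $\|Z_Iu_i\|>st/8$. So either $\|Zu_i\|>t/16$ or $\|Yu_i\|>st/16$. Given the signs, the second event has probability at most $256s$.

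Put $H=\sum_{i\text{ bad}}\|x_i\|^2x_ix_i^\top$. Then $\|H\|\le\sigma^2$ and, by Step 1,
$$\mathbb E\,\theta^\top H\theta\le Ce^{-p}s^4\sum_i\|x_i\|^4+256s\sigma^2\le Cs\sigma^2.$$

Let $\Pi'$ be the projector on the span of those eigenvectors of $\Pi H\Pi$, in the range of $\Pi$, whose eigenvalues are at most $\sigma^2/4$. Treating the bad indices separately, we get
$$\Bigl\|\sum_i\|\Pi'x_i\|^2\,\Pi'x_ix_i^\top\Pi'\Bigr\|\le\frac{\sigma^2}4+\|\Pi'H\Pi'\|\le\frac{\sigma^2}2.$$
Since $\Pi-\Pi'\preceq4\sigma^{-2}\Pi H\Pi$, we also have
$$\|(\Pi-\Pi')\theta\|^2\le8\sigma^{-2}\theta^\top H\theta+8\|\theta-\Pi\theta\|^2.$$
Consequently $\mathbb E\|\theta-\Pi'\theta\|^2\le Cs$.

*Step 4: the norm is almost preserved.* Put $Z'=Z-Z_I$. Jensen's inequality, applied given $\varepsilon$ and given $I$ respectively, yields
$$\mathbb E|\theta^\top Z'\theta|\ge(1-s)t,\qquad \mathbb E\|Z'\|^2\le\mathbb E\|Z\|^2\le2t^2.$$
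Moreover,
$$\|\Pi'Z'\Pi'\|\ge|\theta^\top Z'\theta|-2\|Z'\|\,\|\theta-\Pi'\theta\|.$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\Pi'Z'\Pi'\|\ge(1-C_1\sqrt s)t$.

The projector $\Pi'$ depends only on $I$ and $(\varepsilon_i)_{i\in I}$. Fix values of these variables for which the conditional expectation satisfies the same inequality. The family $(\Pi'x_i)_{i\notin I}$ then has the announced properties.

*Step 5: iteration.* Suppose that $t>2C_2(\sigma+w+\rho)$, where $C_2\ge C_0$ is so large that
$$C_1C_2^{-1/2}\sum_{j\ge0}2^{-j/4}\le\tfrac12.$$
Repeat the construction, writing $t_j$ and $\sigma_j$ for the values after $j$ steps. As long as $t_j\ge t/2$, the next step applies with $s\le2^{-j/2}/C_2$. By induction, $t_j\ge t/2$ for every $j$.

However, each vector of the $j$-th family has squared norm at most $\sigma_j$. Thus $t_j\le n\sigma_j\to0$, a contradiction. ∎

Take $p=\log(en)$. Since $w\le\sqrt p\,\sigma$ and $\rho\le\sigma$, the lemma contains the classical bound
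$$\mathbb E\|Z\|\le C\sigma\sqrt{\log(en)}.\tag{A.1}$$
Symmetrization then gives Rudelson's inequality [19]. For independent bounded random vectors $y_1,\dots,y_n$ in a separable Hilbert space,
$$\mathbb E\Bigl\|\sum_iy_i\otimes y_i\Bigr\|\le2\Bigl\|\sum_i\mathbb E\,y_i\otimes y_i\Bigr\|+C\log(en)\,\mathbb E\max_i\|y_i\|^2.\tag{A.2}$$

## References

1. P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
2. A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).
3. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).
4. P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115 (2018).
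5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
7. S. J. Dilworth and S. J. Montgomery-Smith. The distribution of vector-valued Rademacher series. *Ann. Probab.* 21 (1993).
8. U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27 (2005).
9. I. Giulini. PAC-Bayesian bounds for Principal Component Analysis in Hilbert spaces. arXiv:1511.06263.
10. I. Giulini. Robust dimension-free Gram operator estimates. arXiv:1511.06259.
11. S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010.
12. R. Latała and W. Świątkowski. Norms of randomized circulant matrices. *Electron. J. Probab.* 27 (2022).
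13. G. Li and Z. Chen. Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *J. Amer. Statist. Assoc.* 80 (1985).
14. T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.
15. S. Mendelson and N. Zhivotovskiy. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48 (2020).
16. S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21 (2015).
17. S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46 (2018).
18. R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
19. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164 (1999).
20. K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* (2018).
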